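# Dedicated Critics Solve Finite CMDPs in $\tilde O(\sqrt m)$ Bellman Sweeps, While Mixed Critics Need $\Omega(m)$

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lagrangian method for a constrained Markov decision process (CMDP) with $m$ constraints can train one critic on a mixture of the signals, or one critic per signal. We prove a polynomial worst-case separation between these architectures. We consider finite, feasible, discounted CMDPs whose transition kernel is accessible only through *sweeps*. A sweep applies one Bellman backup to every critic and advances one state distribution. Computation and memory between sweeps are free. With $m+1$ critics, $\sqrt m\cdot\mathrm{poly}\big(\frac1{1-\gamma},\log\frac{m|\mathcal A|}{\epsilon}\big)$ sweeps give a policy whose optimality gap and constraint violations are at most $\epsilon$. This bound is independent of the number of states, needs no Slater, coverage or mixing condition, and tolerates inverse-polynomial errors in the sweeps. With $k$ critics, every learner needs $\Omega(m/k)$ exact sweeps, already for $\gamma=1/2$ and $\epsilon=m^{-5}$. Finally, with inverse-polynomial errors and $\epsilon=m^{-1/2}$, polynomially many critics still need $\tilde\Omega(m^{1/3})$ sweeps.

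## 1. Introduction

Safe reinforcement learning is commonly posed as a CMDP (Altman, 2021) and solved through its Lagrangian. With several constraints, the designer must decide how many value functions to learn. A *mixed* critic evaluates one weighted sum of the signals, whereas *dedicated* critics evaluate each signal separately.

Yang, Huang & Wang (2026) asked what justifies the larger architecture. They bound the bias of the actor gradient for both designs, and their bound for the mixed critic has an extra term caused by the moving multipliers. Both results are upper bounds, and both vanish under their step-size assumption (their Remark O.1). Their analysis therefore leaves open whether a mixed critic with a better actor and dual update could do everything that dedicated critics do.

We answer this question in an oracle model. All critics can be updated in the same pass over transition data, so we count passes, which we call sweeps, and let the learner do anything between them. For finite, feasible, discounted CMDPs with known signals, our contributions are:

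1. **Mixed critics need linearly many sweeps.** At $\gamma=1/2$ and accuracy $m^{-5}$, a learner with $k$ critics needs $\Omega(m/k)$ sweeps, even if it is randomized and the sweeps are exact (Theorem 4.1).
2. **Dedicated critics need only about $\sqrt m$.** Up to a polynomial in the horizon and in $\log(m|\mathcal A|/\epsilon)$, this many sweeps suffice on every instance, even with inverse-polynomial errors (Theorem 4.9). This is the main result.
3. **Some power of $m$ is unavoidable.** With inverse-polynomial errors and accuracy $m^{-1/2}$, polynomially many critics need $\tilde\Omega(m^{1/3})$ sweeps (Theorem 4.10).

The advantage comes from curvature. Evaluating a policy with a mixed critic gives the value and slope of the dual function. Evaluating it with dedicated critics gives a quadratic model of a smoothed dual in all directions at once.

## 2. Related Work

Primal–dual policy optimization with exact evaluation takes $O(\epsilon^{-2})$ iterations (Ding et al., 2020), later improved to $\tilde O(1/\epsilon)$ (Li et al., 2021; Liu et al., 2021). Ding et al. (2023) obtain a linear rate with instance-dependent constants, and Lu et al. (2026) compare recent guarantees. The best general bound we know with logarithmic dependence on $1/\epsilon$ is the $\tilde O(m)$ cutting-plane bound of Gladin et al. (2023). The interior-point method of Lee & Sidford (2014) would take $\tilde O(\sqrt{|\mathcal S|+m})$ iterations on the occupancy linear program, each solving a linear system that involves the whole kernel.

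Several of our tools are borrowed. Minimizing over balls on which the Hessian is stable, and accelerating such steps, follows Carmon et al. (2020). The movement bound for Steiner points is due to Bubeck et al. (2020). Martínez-Rubio & Guzmán (2026), Martínez-Rubio et al. (2026) and Loginov et al. (2026) turned such bounds into faster first-order methods, and Lemma 4.5 is a ball-oracle version of that idea. Our rescaling step is modeled on $\ell_1$ Lewis weights (Cohen & Peng, 2015). We also use reward shaping (Ng et al., 1999) and the performance difference identity (Kakade & Langford, 2002). The coupling in Lemma 4.3 was suggested by the analysis of report-noisy-max (Dwork & Roth, 2014). The new ingredients are a convex smoothing whose temperature adapts to later decisions, and a procedure that reshapes it using the dedicated critics.

Theorem 4.1 adapts the random-matrix method of Braverman et al. (2020). Wu & Fang (2026) prove a related two-sided bound for linear systems, with logarithmic losses. Theorem 4.10 hides a chain in the style of Carmon et al. (2021) by a statistical-query argument (Blum et al., 1994).

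## 3. Problem Formulation

A CMDP has finite sets $\mathcal S,\mathcal A$, a kernel $P$, an initial distribution, a discount $\gamma$, and signals $r,c_1,\dots,c_m:\mathcal S\times\mathcal A\to[0,1]$. Let $H=1/(1-\gamma)$, and let $J_r,J_{c_i}$ be the discounted returns. The constraints are $J_{c_i}(\pi)\le d_i$, with $d_i\in[0,H]$. We assume feasibility and write $\mathrm{OPT}$ for the optimal value. Policies may be randomized and history dependent. For $\epsilon\le1/2$, an *$\epsilon$-solution* satisfies
$$J_r(\pi)\ge \mathrm{OPT}-\epsilon,\qquad J_{c_i}(\pi)\le d_i+\epsilon\quad\text{for all } i.$$
The learner knows everything except $P$.

**Definition 3.1** (Sweep). A learner with $k$ critics submits tables $V_1,\dots,V_k\in[-1,1]^{\mathcal S}$ and a distribution $\mu$ on $\mathcal S\times\mathcal A$. It receives the backups $PV_1,\dots,PV_k$ and the next-state distribution $P^\top\mu$. The sweep is *$\zeta$-accurate* if the backups have $\ell_\infty$ error at most $\zeta$ and the distribution has $\ell_1$ error at most $\zeta$. Errors may be adversarial.

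**Mixed-critic methods** have $k\le2$, which covers both variants in Yang et al. (2026). Their tables are arbitrary. Through $P^\top\mu$ they can also compute a policy's visitation distribution, and hence all $m$ constraint values for the dual update.

**Dedicated-critic methods** have $k=m+1$.

The notation $\tilde O$ hides a polynomial in $H$ and $\log(m|\mathcal A|/\epsilon)$. Unmarked norms are Euclidean.

## 4. Theoretical Analysis: What Dedicated Critics Gain

### 4.1. Mixed Critics in Multi-Constraint CMDPs

**Theorem 4.1** (Mixed-critic lower bound). *Let $m$ be sufficiently large. Suppose a learner with $k$ critics and exact sweeps returns an $m^{-5}$-solution with probability at least $2/3$ on every feasible CMDP with $\gamma=1/2$ and $|\mathcal S|,|\mathcal A|\le m+2$. Then it uses at least $m/(50k)$ sweeps in the worst case.*

*Proof.* See Appendix B. □

*Remark 4.2* (Tightness). One critic and $\tilde O(m)$ exact sweeps suffice. Run the center-of-gravity method on the function $g$ in (1), obtaining each subgradient from one backward and one forward pass, and mix the policies found.

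### 4.2. Dedicated Critics in Multi-Constraint CMDPs

**A layered game.** Put $n=m+1$ and $\epsilon_0=\epsilon/(8H)$. Truncate after $\lceil H\log(1/\epsilon_0)\rceil$ steps and choose each action bit by bit, duplicating actions if needed. This gives an MDP with $N=\tilde O(1)$ layers, where $N\ge2$. Each node $x$ has two *pairs* $z=(x,a)$, $a\in\{0,1\}$. We write $P_zW$ for the mean of a table $W$ at the next node, which is zero in the last layer.

Fix a target $v_0\in[0,H]$. Completing an action at time $t$ earns the vector
$$\mathbf c(z)=\gamma^tH^{-1}\big(r-v_0/H,\ d_1/H-c_1,\ \dots,\ d_m/H-c_m\big),$$
and other bits earn zero. Thus $\sum\|\mathbf c\|_\infty\le1$ along every path. Let $\mathbf J(\pi)$ be the expected total and $\Lambda$ the simplex in $\mathbb R^n$. By the minimax theorem,
$$g(\lambda):=\max_\pi\langle \mathbf J(\pi),\lambda\rangle,\qquad g^*:=\min_\Lambda g=\max_\pi\min_i \mathbf J_i(\pi).\tag{1}$$
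We solve this game and bisect on $v_0$.

Set $D=nN/\epsilon_0$ and
$$L=\lceil C_0\log D\rceil,\quad R=2NL+1,\quad \kappa=\frac1{2L+4},\quad \delta=\frac{\kappa}{18N},\quad \sigma_-=\frac{\epsilon_0}{64NR^2}.$$
A quantity is *negligible* if it is at most $(DL)^Ce^{-L/C}$ for an absolute constant $C$ independent of $C_0$. We denote such quantities by $\nu$. The constant $C_0$ is chosen last, so that they fall below every margin of size $(DL)^{-O(1)}$ in the proofs.

**The bonus ladder.** We need a convex smoothing of $g$ whose temperature at a node grows with the sensitivity of the later decisions. Given $\sigma(z)\in[\sigma_-,4]$, equip the actor with a *level* in $\{1,\dots,R\}$, initially 1. At level $j<R$ it chooses a probability $p$ with logit in $[-L,L]$. The action $a$ and the new level $i\ge j$ are then drawn from
$$\Gamma_p(a,i\mid j)=G(j,i)\big(p_a+\chi_{ji}\,\kappa h(p)\big).$$
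Here $p_1=p$, $p_0=1-p$, and $h$ is the binary entropy in nats. The sign $\chi_{ji}$ is $-1$ for $i=j$ and $+1$ otherwise. The geometric weights are $G(j,i)=2^{-(i-j+1)}$ for $i<R$ and $G(j,R)=2^{-(R-j)}$. This is a distribution because $\kappa h(p)\le\min(p_0,p_1)/2$. At level $R$, actions are uniform and the level stays fixed.

The reward is $\langle\mathbf c(z),\lambda\rangle$ plus a bonus, equal to $i\sigma(z)$ if $i<R$ and to $16R$ if $i=R$. Let $f(\lambda)$ be the optimal value and $\pi_\lambda$ the policy given by backward induction. Then $f$ is convex, with subgradient $\mathbf J(\pi_\lambda)$.

Given the optimal values $Q(a,i)$ at a node, the actor maximizes $p\Delta+\tau h(p)$, where
$$\Delta=\sum_iG(j,i)\big[Q(1,i)-Q(0,i)\big],\qquad \tau=\kappa\sum_{a,i}G(j,i)\chi_{ji}Q(a,i).\tag{2}$$
We will show that $\tau>0$. The optimal logit is therefore $\Delta/\tau$, clipped to $[-L,L]$.

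**Lemma 4.3** (Stability). *Let $\lambda\in\Lambda$. Add a reward $u$, possibly depending on the whole history, with $|u|\le\alpha\sigma(z)$ at each step and $\alpha\le\delta$. The probability of each trajectory under the optimal policy changes by a factor of at most $e^{\alpha/(2\delta)}$. The new optimal value is at most*
$$f(\lambda)+\mathbb E^{\pi_\lambda}\textstyle\sum u+\frac\alpha\delta\,\mathbb E^{\pi_\lambda}\sum|u|.\tag{3}$$

*Proof.* See Appendix C. □

Let $B$ be an invertible $n\times n$ matrix and $W$ an $\mathbb R^n$-valued table. Call $(B,W,\sigma)$ *admissible* if
$$\tilde{\mathbf c}(z):=B\mathbf c(z)+P_zW-W(x)\quad\text{satisfies}\quad\|\tilde{\mathbf c}(z)\|\le\sigma(z)\ \text{ for all } z.$$
Write $\|\xi\|_B=\|B^{-\top}\xi\|$.

The dedicated critics of $\pi_\lambda$ are the coordinates of $\mathbf Q(z,i)$, the expected remaining sum of $\mathbf c$. With $\mu$ denoting visit probabilities, define
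$$\mathbf Q'(x,j)=\sum_{a,i}\partial_p\Gamma_p(a,i\mid j)\,\mathbf Q(x,a,i),\qquad q(\xi)=\sum_{x,\ j<R}\mu(x,j)\frac{p(1-p)}{\tau}\langle\mathbf Q'(x,j),\xi\rangle^2,$$
where $p$ and $\tau$ are evaluated at $(x,j)$. A *probe* at $\lambda$ computes $f(\lambda),\pi_\lambda,\mu,\mathbf Q,q$ and the expected remaining sums of $\sigma$. It takes $O(1)$ sweeps per layer and level, so $\tilde O(1)$ in total.

**Lemma 4.4** (Dedicated critics reveal curvature). *If $(B,W,\sigma)$ is admissible, $\lambda,\lambda+\xi\in\Lambda$ and $\|\xi\|_B\le\delta$, then*
$$\tfrac18q(\xi)-\nu\le f(\lambda+\xi)-f(\lambda)-\langle\mathbf J(\pi_\lambda),\xi\rangle\le2q(\xi)+\nu.$$

*Proof.* See Appendix C. □

Let $w_B(K)=\mathbb E\max_{\lambda\in K}\langle Z,B^{-\top}\lambda\rangle$, with $Z\sim\mathcal N(0,I)$, be the Gaussian width of $K$.

**Lemma 4.5** (Centering). *Let $(B,W,\sigma)$ be admissible. Let $K\subseteq\Lambda$ be nonempty, compact and convex, with $w_B(K)\le\bar w$ and $1\le\bar w=\tilde O(n)$. Then $\tilde O(\sqrt{\bar w})$ probes find $\lambda\in K$ such that*
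$$\langle\mathbf J(\pi_\lambda),\lambda'-\lambda\rangle\ge-\nu\quad\text{for all }\lambda'\in K.\tag{4}$$

*Proof.* See Appendix D. □

It remains to drive the bonus down while keeping the width at $\tilde O(n)$. Set
$$n_1=\frac{40R}\delta\log\frac8{\sigma_-},\quad n_0=\lceil500RNn_1\rceil,\quad \eta=(1000RN^2n_0)^{-2},\quad \beta=\frac{\eta\delta}{20R}.$$

**Algorithm 1.** Start with $K=\Lambda$, $B=I/\sqrt n$, $W=0$ and $\sigma\equiv1$. In phase $l=1,2,\dots$:

1. **Center.** Find $\lambda$ satisfying (4). Put $\pi=\pi_\lambda$, $F=f(\lambda)$, $\mathbf J=\mathbf J(\pi)$ and $b=\sum_z\mu(z)\sigma(z)$. Let $\mathbf U(x)$ and $\Sigma(x)$ be the expected remaining sums of $\mathbf c$ and $\sigma$ given a visit to $x$, using level 1 at unreachable nodes. Put $\mathbf A(z)=\mathbf c(z)+P_z\mathbf U-\mathbf U(x)$.
2. **Cut.** Define
$$\mathcal Z_l=\Big\{\mathbf J+\frac1N\sum_z\mu(z)y(z)\mathbf A(z):\ 0\le y\le1\Big\},\qquad g_l(\lambda')=\max_{\mathbf y\in\mathcal Z_l}\langle\mathbf y,\lambda'\rangle,$$
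and $K^+=\{\lambda'\in K:g_l(\lambda')\le F\}$.
3. **Stop** if $b\le\epsilon_0/(4R)$. Return a point $\mathbf y\in\mathrm{conv}(\mathcal Z_1\cup\dots\cup\mathcal Z_l)$ maximizing $\min_i\mathbf y_i$, together with a policy attaining it.
4. **Find the curved directions.** Let $\Pi$ project onto the eigenvectors of
$$M=\sum_{z:\,\mathbf A(z)\ne0}\mu(z)\frac{B\mathbf A(z)\,(B\mathbf A(z))^\top}{\|B\mathbf A(z)\|}$$
with eigenvalue at least $\vartheta=b/(800nNR^2)$. Let $\Pi^\perp=I-\Pi$.
5. **Reshape.** Call $z=(x,a)$ *thin* if $\sigma(z)<\eta\Sigma(x)$, and call $x$ *bad* if it has a thin pair. Put $Y(x)=0$ at bad nodes and $Y(x)=B\mathbf U(x)-W(x)$ elsewhere. Define
$$\psi(z)=\big\|\Pi^\perp\big(\tilde{\mathbf c}(z)+P_zY-Y(x)\big)\big\|+\sigma_-+\eta^{-1}\sigma(z)\mathbf 1\{z\text{ thin}\}.$$
Continue with $K^+$ and
$$B^+=(I-\beta\Pi)B,\quad W^+=(I-\beta\Pi)W+\beta\Pi^\perp Y,\quad\sigma^+=(1-\beta)\sigma+\beta\psi.$$

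Step 5 reduces the smoothing in the curved directions, where the cut has made $K$ narrow. In the other directions it moves the shaping table toward the dedicated critics. The last term of $\psi$ raises $\sigma$ where that move would be too large for Lemma 4.3.

**Lemma 4.6** (Correctness). *In every phase, $(B,W,\sigma)$ is admissible, $\sigma\in[\sigma_-,4]$, $\lambda\in K^+$ and $0\le F-g^*\le2Rb$. The returned point is the return of an explicit policy and satisfies $\min_i\mathbf y_i\ge g^*-\epsilon_0$.*

**Lemma 4.7** (Width). *In every phase that does not stop, $w_{B^+}(K^+)\le(1+\nu)\,w_B(K)+\tilde O(n)$.*

**Lemma 4.8** (Number of phases). *Algorithm 1 stops within $\tilde O(1)$ phases.*

**Theorem 4.9** (Dedicated-critic upper bound). *There are an absolute constant $C$ and a deterministic learner with $m+1$ critics that returns an $\epsilon$-solution of every finite feasible CMDP after at most*
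$$\sqrt m\,\Big(H\log\frac{4m|\mathcal A|}{\epsilon}\Big)^{C}$$
*sweeps. It suffices that the sweeps are $\zeta$-accurate with $\zeta\le\big(\epsilon/(mH\log_2(2|\mathcal A|))\big)^C$.*

*Proof.* See Appendix E for Lemmas 4.6–4.8 and the theorem. □

Together with Theorem 4.1, this shows that at $\gamma=1/2$ and $\epsilon=m^{-5}$, matching the dedicated guarantee requires $\tilde\Omega(\sqrt m)$ critics.

### 4.3. A Limit for Any Number of Critics

**Theorem 4.10** (General lower bound). *Let $m\ge4$, $k\ge1$ and $\zeta\in(0,1)$. Consider feasible CMDPs with $\gamma=1/2$ and $|\mathcal S|,|\mathcal A|\le\mathrm{poly}(m,k,1/\zeta)$. Suppose a learner with $k$ critics returns an $m^{-1/2}$-solution with probability at least $2/3$ on all of them, under all $\zeta$-accurate answers. Then, for an absolute $c>0$, its worst-case number of sweeps is at least*
$$c\,\big(m/\log(mk/\zeta)\big)^{1/3}-2 .$$

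*Proof.* See Appendix F. □

## 5. Conclusion

At fixed discount, with polynomially many actions and sufficiently small inverse-polynomial accuracy, the critic architecture changes the exponent of $m$ in the number of sweeps. The exponent is at least 1 for mixed critics and at most $1/2$ for dedicated critics, so no choice of step sizes or dual controller closes the gap. For dedicated critics with inverse-polynomial errors, the exponent lies between $1/3$ and $1/2$. We have not determined its value.

## A. Limitations

The results count sweeps, and do not bound samples, memory or arithmetic. The dedicated learner performs $\tilde O(m^{3/2})$ individual table backups, against $\tilde O(m)$ for cutting planes, so its gain lies in sharing each pass among the critics. The constant $C$ in Theorem 4.9 is large: our parameters give a power of $H$ above 20. The separation is therefore asymptotic, and we report no experiments. The output is a mixture of finite-memory policies. Function approximation is not covered.

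## B. Detailed Proof for the Mixed-Critic Lower Bound

Notation here is local. Let $n=\lfloor m/2\rfloor$, let $X$ be an $n\times n$ standard Gaussian matrix, and let $y$ be an independent uniform unit vector.

**The instance.** The reward is zero. The initial state has actions $(j,\varsigma)\in[n]\times\{\pm1\}$. Such an action leads to state $(i,\varsigma')$ with probability $\frac1{2n}(1+\varsigma\varsigma'X_{ij}/n)$, and then to a cost-free absorbing state. Cost $(i,\pm)$ is the indicator of state $(i,\pm)$, with threshold $\frac1{4n}(1\pm y_i/n^2)$. For odd $m$, add a vacuous constraint.

Put $x_j=n(\pi(j,+)-\pi(j,-))$, so that $x$ ranges over the $\ell_1$ ball of radius $n$. The cost returns are $\frac1{4n}(1\pm(Xx)_i/n^2)$. Hence an $m^{-5}$-solution has $\|Xx-y\|\le n^{-3/2}$. A sweep can be simulated by $k$ products with $X^\top$ and one with $X$.

Let $\mathcal G$ be the event that all $|X_{ij}|\le n$ and $\sigma_{\min}(X)\ge n^{-3/2}$. Since $\Pr[\sigma_{\min}(X)\le t/\sqrt n]\le t$ (Edelman, 1988), we have $\Pr[\mathcal G]=1-o(1)$. On $\mathcal G$ the instance is valid, and it is feasible whenever $\|X^{-1}y\|\le2$.

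**Three runs.** Suppose the learner uses at most $n/(24k)$ sweeps. Run it three times on the same $X$, with independent $y$ and independent internal randomness. Let $\mathcal E$ be the event that all three outputs satisfy $\|x\|\le3$ and $\|Xx-y\|\le n^{-3/2}$. Three more products decide $\mathcal E$, so at most $n/4$ products are used on each side.

The variable $\|X^{-1}y\|$ is distributed as $1/|\mathcal N(0,1)|$, so it is at most 2 with probability above $0.61$. One run therefore passes with probability at least $0.4$ for large $n$. Jensen's inequality over $X$ gives $\Pr[\mathcal E]\ge0.4^3$.

For $t\in(0,1]$, let $\mathcal B=\{\|X^{-1}\|_F^2\ge n/(8t)\}$. We bound $\Pr[\mathcal E\cap\mathcal B]$ in two ways.

**Upper bound.** On $\mathcal E\cap\mathcal G$, all three vectors $y$ satisfy $\|X^{-1}y\|\le4$. For a fixed matrix $M$ with singular values $s_i$ and a standard Gaussian vector $Z$,
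$$\Pr[\|MZ\|^2\le a]\le e\,\mathbb Ee^{-\|MZ\|^2/a}=e\prod_i(1+2s_i^2/a)^{-1/2}\le e\sqrt a/\|M\|_F.$$
Write $y=Z/\|Z\|$. The event $\|Z\|\le2\sqrt n$ is independent of $y$ and has probability at least $3/4$. Taking $a=64n$ gives $\Pr[\|X^{-1}y\|\le4\mid X]=O(\sqrt t)$ on $\mathcal B$. Thus
$$\Pr[\mathcal E\cap\mathcal B]\le O(t^{3/2})+o(1).$$

**Lower bound.** Condition on the transcript, including the vectors $y$ and the internal randomness. Let $\mathcal L$ and $\mathcal R$ be the spans of the left and right queries. By induction over the queries, the block of $X$ from $\mathcal R^\perp$ to $\mathcal L^\perp$ is still standard Gaussian, and the rest of $X$ is known.

The known subspace $\mathcal V=(\mathcal R+X^\top\mathcal L)^\perp$ has dimension at least $n/2$. For a unit $v\in\mathcal V$, the vector $Xv$ is standard Gaussian in $\mathcal L^\perp$ and independent of the restriction of $X$ to $v^\perp$. If $u$ is a unit normal to $X(v^\perp)$, then $\|X^{-\top}v\|=1/|\langle u,Xv\rangle|$. Hence $\|X^{-\top}v\|\ge1/t$ with probability at least $t/2$.

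It follows that, with probability at least $t/4$, this inequality holds for at least a $t/4$ fraction of an orthonormal basis of $\mathcal V$. That implies $\mathcal B$. Therefore $\Pr[\mathcal E\cap\mathcal B]\ge0.4^3\,t/4$.

For a small constant $t$ and large $n$, the two bounds contradict each other. □

## C. Detailed Proofs for the Bonus Ladder

Reaching level $R$ requires a jump of at least $2L$ levels. Under any policy this has probability at most $2N4^{-L}$, which is negligible. A ladder policy can therefore follow an optimal deterministic policy for $g(\lambda)$ except with negligible probability, while collecting a bonus of at least $N\sigma_-$. Conversely, with $b=\sum\mu\sigma\ge N\sigma_-$, the expected bonus of $\pi_\lambda$ is at most $(R-1)b+\nu$. Hence
$$g(\lambda)+\sigma_-/2\le f(\lambda)\le\langle\mathbf J(\pi_\lambda),\lambda\rangle+Rb.\tag{5}$$

**Proof of Lemma 4.3.** Add $\theta u$ with $\theta\in[0,1]$, and note that $|\theta u|\le\sigma/4\le1$. For a history ending in a pair and a level, let $Q$ be the optimal remaining value. Let $\Sigma\le4N$ be the expected remaining sum of $\sigma$ under the optimal policy. Both include the current step. For two histories with the same sequence of pairs, we claim:

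- (i) If both end at level $R$, then $Q^{\rm hi}-Q^{\rm lo}\ge-2N$.
- (ii) If they end at levels $R$ and $R-1$, then $Q^{\rm hi}-Q^{\rm lo}\ge8N$.
- (iii) If they end at levels $i+1$ and $i$, then $Q^{\rm hi}-Q^{\rm lo}\ge\Sigma^{\rm lo}/2$.

In (i), only the terms $\theta u$ differ. In (ii), the higher history gains at least $12R$ in the current bonus and loses nothing in later bonuses. The other rewards differ by at most $2+2N$, which proves (ii). It also proves (iii) for $i=R-1$.

For $i<R-1$, use backward induction. The current rewards differ by at least $\sigma(z)/2$. At the next node, let the higher history use the $p$ that is optimal for the lower one. Its outcome then has the law of $(a,\min(i'+1,R))$, where $(a,i')\sim\Gamma_p(\cdot\mid i)$. Outcomes with $i'<R-1$ are covered by the induction hypothesis. The outcomes $i'=R-1$ and $i'=R$ are equally likely. By (i) and (ii) their differences sum to at least $6N$, while their values of $\Sigma/2$ sum to at most $4N$. This proves (iii).

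Summation by parts in (2), followed by (ii), (iii) and $G(j,R-1)=G(j,R)$, gives
$$\tau=\kappa\sum_a\sum_{i=j}^{R-1}G(j,i)\big[Q(a,i+1)-Q(a,i)\big]\ \ge\ \frac\kappa2\sum_{a,i}G(j,i)\Sigma(a,i)\ \ge\ \kappa\sigma_-.\tag{6}$$

Each $Q$ is a maximum of affine functions of $\theta$, and $|\dot Q|\le\alpha\Sigma$ almost everywhere. By (6), $|\dot\Delta|\le2\alpha\tau/\kappa$ and $|\dot\tau|\le2\alpha\tau$. The clipped logit therefore moves at speed at most $2\alpha/\kappa+2\alpha L\le3\alpha/\kappa$.

Since $\kappa|h'|\le1/2$ and $\kappa h\le p_a/2$, each $\log\Gamma_p$ is 3-Lipschitz in the logit. The log-probability of a trajectory thus changes by at most $9N\alpha/\kappa=\alpha/(2\delta)$.

If $\pi'$ is the new optimal policy, the new value is at most $f(\lambda)+\mathbb E^{\pi'}\sum u$. Now (3) follows from $e^{\alpha/(2\delta)}-1\le\alpha/\delta$. □

**Proof of Lemma 4.4.** Write $\xi=B^\top v$ with $\|v\|\le\delta$. Adding the reward $\langle\mathbf c,\xi\rangle$ or the reward $\langle\tilde{\mathbf c},v\rangle$ gives values $Q(a,i)$ that differ at node $x$ by the constant $\langle W(x),v\rangle$. Both therefore give the same optimal policy. By Lemma 4.3, the visit probabilities of $\pi_{\lambda+\xi}$ are at most $2\mu$.

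Fix $(x,j)$ with $j<R$, and form $\Delta',\tau'$ from $\langle\mathbf Q,\xi\rangle$ as in (2). Constants cancel in (2), and telescoping gives $\|B\mathbf Q(z,i)-W(x)\|\le\Sigma(z,i)$. So (6) yields $|\Delta'|\le2\delta\tau/\kappa$ and $|\tau'|\le2\delta\tau$. The best one-step improvement on $\pi_\lambda$ at the new multiplier is
$$\varphi(x,j)=\max_{p'}\big\{(p'-p)(\Delta+\Delta')+(h(p')-h(p))(\tau+\tau')\big\}\ge0.$$
The maximizer's logit differs from that of $p$ by at most
$$\frac{|\Delta'|+L|\tau'|}{(1-2\delta)\tau}\le\frac1{5N}.$$
The policy formed by these maximizers thus has visit probabilities at least $e^{-3/5}\mu\ge\mu/2$. Apply the performance difference identity to this policy and to $\pi_{\lambda+\xi}$:
$$\tfrac12\textstyle\sum\mu\varphi\le f(\lambda+\xi)-f(\lambda)-\langle\mathbf J(\pi_\lambda),\xi\rangle\le2\sum\mu\varphi.$$

Put $y=\langle\mathbf Q'(x,j),\xi\rangle=\Delta'+h'(p)\tau'$ and $\bar\tau=\tau+\tau'$. Suppose the logit of $p$ lies in $[-L+1,L-1]$. Then $\Delta=-\tau h'(p)$ and the clipping is inactive, so
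$$\varphi=\max_{p'}\{(p'-p)y-\bar\tau\,\mathrm{KL}(p'\|p)\}=\bar\tau\log\mathbb E_{a\sim\mathrm{Ber}(p)}e^{(a-p)y/\bar\tau}.$$
Since $|y|/\bar\tau\le1/5$, the tilted variance stays within a factor $e^{1/5}$ of $p(1-p)$. Hence $\varphi$ lies between $\frac14$ and $1$ times $p(1-p)y^2/\tau$.

Otherwise, $p$ and the maximizer are within $e^{2-L}$ of the same endpoint of $[0,1]$. Both $\varphi$ and $p(1-p)y^2/\tau$ are then at most $e^{2-L}\tau$, which is negligible because $\tau=O(NR)$. Summing over $(x,j)$ finishes the proof. □

## D. Detailed Proof for Centering

Work in the coordinates $B^{-\top}\lambda$, in which $\|\cdot\|_B$ is Euclidean. A segment of length $t$ has width $t/\sqrt{2\pi}$, so $\operatorname{diam}K\le3\bar w$. Let $\nu_0\ge e^{-L}$ bound the error in Lemma 4.4.

The middle expression in that lemma is at most 4, so $q(\xi)\le40$ wherever the lemma applies. Suppose $\lambda$ minimizes $f$ up to $\nu'\in[\nu_0,1]$ on a segment $[\lambda,\lambda+\xi]\subseteq\Lambda$ of length at most $\delta$. The lemma's upper bound at $\sqrt{\nu'}\,\xi$ gives
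$$\langle\mathbf J(\pi_\lambda),\xi\rangle\ge-82\sqrt{\nu'}.\tag{7}$$

**Minimizing over a ball.** Let $\mathcal B$ be the intersection of $K$ with a ball of radius $\delta/2$ centered in $K$. Repeatedly probe $\lambda\in\mathcal B$ and move to the point $\lambda+\xi\in\mathcal B$ minimizing $\langle\mathbf J(\pi_\lambda),\xi\rangle+2q(\xi)$. Compare this with moving $1/16$ of the way to a minimizer of $f$ on $\mathcal B$. By Lemma 4.4, the optimality gap obeys
$$\mathrm{gap}^+\le\tfrac{15}{16}\mathrm{gap}+\tfrac{17}{16}\nu_0.$$
After $O(L)$ probes we have a point $\hat\lambda$ with gap at most $18\nu_0$. By (7), the tangent $T$ of $f$ at $\hat\lambda$ satisfies $T\ge f(\hat\lambda)-\nu_1$ on $\mathcal B$, where $\nu_1=82\sqrt{18\nu_0}$.

**Steiner points.** A nonempty compact convex set $K'$ with support function $\phi'$ contains its Steiner point $\mathrm{st}(K')=\mathbb E[Z\phi'(Z)]=\mathbb E\nabla\phi'(Z)$. If $K''\subseteq K'\subseteq K$, then $0\le\phi'-\phi''\le3\bar w\|Z\|$. For a unit vector $u$, split $\mathbb E[\langle u,Z\rangle(\phi'-\phi'')]$ according to whether $\langle u,Z\rangle\le L$. This gives
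$$\|\mathrm{st}(K')-\mathrm{st}(K'')\|\le L\big(w_B(K')-w_B(K'')\big)+\nu.\tag{8}$$

**Testing a value $\bar f$.** Put $\theta=\sqrt{\delta/\bar w}$. Maintain a point $\lambda\in K$ and a set $K'$, initially $K$. In each round, minimize over the ball centered at $(1-\theta)\lambda+\theta\,\mathrm{st}(K')$ to obtain $\hat\lambda$ and $T$. Let $f_0=(1-\theta)f(\lambda)+\theta\bar f$.

- If $f(\hat\lambda)\le f_0+3\nu_1$, replace $\lambda$ by $\hat\lambda$.
- Otherwise, keep only those $\lambda'\in K'$ with $T((1-\theta)\lambda+\theta\lambda')\le f_0+\nu_1$.

After $\lceil L/\theta\rceil$ rounds of the first kind, $f(\lambda)\le\bar f+\nu$, and we stop.

By convexity, a round of the second kind keeps every point with $f\le\bar f$. So if $K'$ becomes empty, then $\min_Kf>\bar f$, and we stop. Such a round also removes every point within $\delta/(2\theta)$ of $\mathrm{st}(K')$. By (8), it either empties $K'$ or lowers its width by at least $\delta/(4\theta L)$. There are at most $4\theta L\bar w/\delta+1$ such rounds. The test therefore takes $\tilde O(\sqrt{\bar w})$ probes.

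**Conclusion.** The values of $f$ on $\Lambda$ lie in an interval of length 2. Bisection with $O(L)$ tests gives $f(\lambda)\le\min_Kf+\nu$. Applying (7) to $\xi=\delta(\lambda'-\lambda)/(3\bar w)$ gives (4). □

## E. Detailed Proof for the Dedicated-Critic Upper Bound

We treat exact sweeps first. Telescoping shows that $B\mathbf U(x)-W(x)$ is the expected remaining sum of $\tilde{\mathbf c}$. Hence
$$\|B\mathbf U(x)-W(x)\|\le\Sigma(x).\tag{9}$$
For a set $\mathcal X$ of nodes, put $\omega(\mathcal X)=\sum_{x\in\mathcal X}\mu(x)\Sigma(x)$. Each layer has $\omega$-mass at most $b$, and the first layer has exactly $b$. We have $B\mathbf A=\tilde{\mathbf c}+P(B\mathbf U-W)-(B\mathbf U-W)$, so
$$\operatorname{tr}M=\textstyle\sum\mu\|B\mathbf A\|\le(2N+1)b\le3Nb.\tag{10}$$

### E.1. Proof of Lemma 4.6

The new shaped reward is
$$\tilde{\mathbf c}^+=(1-\beta)\tilde{\mathbf c}+\beta\Pi^\perp(\tilde{\mathbf c}+PY-Y),$$
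so admissibility is preserved.

We always have $\|B\|_{\rm op}\le n^{-1/2}$, and thus $\|B\mathbf c\|,\|B\mathbf U\|\le1$. The vector $W^+(x)$ equals either $(I-\beta\Pi)W(x)$ or $(1-\beta)W(x)+\beta\Pi^\perp B\mathbf U(x)$. So $\|W(x)\|\le1$ by induction. Since $\tilde{\mathbf c}+PY-Y=B\mathbf c+P(W+Y)-(W+Y)$, the first term of $\psi$ is at most 3. This gives $\sigma^+\le4$ on pairs that are not thin. A thin pair has $\sigma<4N\eta\le1$, and again $\sigma^+\le4$. Also $\psi\ge\sigma_-$, so $\sigma^+\ge\sigma_-$.

Every point of $\mathcal Z_l$ is attained by the following policy. Follow $\pi$ up to a uniformly chosen layer. At the node $x$ reached there, draw $a$ with probability $\mu(x,a)/\mu(x)$. With probability $y(x,a)$, play $a$ and resume $\pi$ at the next node. Otherwise resume $\pi$ at $x$. On resuming, draw a fresh level from its conditional law under $\pi$ given the node. The return is $\mathbf J+\frac1N\sum\mu y\mathbf A$.

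Consequently $g_l\le g$. Since $\sum\mu\mathbf A=0$, we also have
$$g_l(\lambda')=\langle\mathbf J,\lambda'\rangle+\frac1{2N}\sum_z\mu(z)\,|\langle\mathbf A(z),\lambda'\rangle|.\tag{11}$$
By (5), $g^*\le g(\lambda)\le F-\sigma_-/2$. So the cut keeps $\lambda$ and every minimizer of $g$. By (4) and (5),
$$\langle\mathbf J,\lambda'\rangle\ge F-Rb-\nu\ge F-2Rb\qquad\text{for all }\lambda'\in K.\tag{12}$$
Taking $\lambda'$ to minimize $g$ gives $F-g^*\le2Rb$.

A point of $\Lambda\setminus K$ was removed in an earlier phase $l'$, so $g_{l'}>g^*$ there. Together with (11) and (12), this gives $\max_{l'\le l}g_{l'}\ge g^*-2Rb$ on all of $\Lambda$. At termination, the minimax theorem yields $\min_i\mathbf y_i\ge g^*-\epsilon_0/2$. □

### E.2. Proof of Lemma 4.7

Let $w=w_B(K)$ and $\mathcal V=B^{-\top}(K^+-\lambda)$. By (11) and (12), $\sum\mu|\langle\mathbf A,\lambda'\rangle|\le4NRb$ for every $\lambda'\in K^+$, including $\lambda$. Hence each $v\in\mathcal V$ satisfies
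$$\textstyle\sum\mu|\langle B\mathbf A,v\rangle|\le8NRb,\qquad\|v\|\le3w.$$
Since $(I-\beta\Pi)^{-1}=I+\frac\beta{1-\beta}\Pi$,
$$w_{B^+}(K^+)\le w+2\beta\,\mathbb E\max_{v\in\mathcal V}\langle Z,\Pi v\rangle.$$

Put $Z_z=\langle M^\dagger\Pi Z,\,B\mathbf A(z)\rangle/\|B\mathbf A(z)\|$. This is a centered Gaussian with standard deviation at most $1/\vartheta$, and
$$\langle Z,\Pi v\rangle=\sum_z\mu(z)\,Z_z\,\langle B\mathbf A(z),v\rangle.$$
Use $|Z_z|\le L/\vartheta+(|Z_z|-L/\vartheta)_+$, where the second term has mean at most $e^{-L^2/2}/\vartheta$. With (10), this gives
$$\mathbb E\max_{v\in\mathcal V}\langle Z,\Pi v\rangle\le\frac b\vartheta\big(8NRL+9Nwe^{-L^2/2}\big).$$
The lemma follows because $b/\vartheta=800nNR^2$. □

### E.3. Proof of Lemma 4.8

Consider a phase that does not stop, so that $N\sigma_-\le b/(16R)$. Let $\omega^{\rm bad}$ be the $\omega$-mass of its bad nodes. A superscript $+$ refers to the next phase.

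**Step 1: the value falls, except for bad nodes.** By Cauchy–Schwarz and (10),
$$\textstyle\sum\mu\|\Pi^\perp B\mathbf A\|\le\sqrt{\operatorname{tr}(\Pi^\perp M)\operatorname{tr}M}\le\sqrt{3n\vartheta Nb}\le b/(16R).$$
By (9), setting $Y=0$ at bad nodes adds at most $2\omega^{\rm bad}$ to this sum. The last term of $\psi$ contributes at most $\omega^{\rm bad}$. Therefore
$$\textstyle\sum\mu\psi\le b/(8R)+3\omega^{\rm bad}.\tag{13}$$

Let $\underline\sigma(x)=\min_a\sigma(x,a)$. By (9) and the definition of bad nodes, $\|Y\|\le\underline\sigma/\eta$ everywhere. We can thus write $\psi=\psi_1+\psi_2$ with
$$0\le\psi_1\le4\sigma/\eta,\qquad 0\le\psi_2(z)\le P_z\underline\sigma/\eta.$$

Replacing $\sigma$ by $\sigma^+$ adds the reward $\beta i(\psi-\sigma)$ at levels $i<R$. Pay the $\psi_2$ part one step later, at the next node $x'$, as $\beta i\,\psi_2(z)\,\underline\sigma(x')/P_z\underline\sigma$. (In the last layer $\psi_2=0$.) No policy's value changes. The added reward $u$ now satisfies $|u|\le5\beta R\sigma/\eta=\delta\sigma/4$.

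The reward $u$ is a difference of two nonnegative rewards. Under $\pi$, the first has expected total at most $\beta R\sum\mu\psi$, and the second at least $\beta(b-\nu)$. Since $\lambda\in K^+$, inequalities (3), (4) and (13) give
$$F^+\le F+\tfrac54\beta R\textstyle\sum\mu\psi-\tfrac34\beta b+\nu\ \le\ F-\tfrac12\beta b+4\beta R\,\omega^{\rm bad}.\tag{14}$$

**Step 2: $\omega$ changes slowly.** Use $\pi$ in the ladder problem of the next phase. By (4) and $\sigma^+\ge(1-\beta)\sigma$, its value there is at least $F-\nu-\beta Rb$. By (14) and $\omega^{\rm bad}\le Nb$, it is within $5\beta RNb$ of optimal.

For a set $\mathcal X$ of nodes, define a history-dependent reward at layer $t$ by
$$u_{\mathcal X}=\sigma^+(z_t)\,\#\{t'\le t:x_{t'}\in\mathcal X\}/N.$$
Then $N\,\mathbb E^{\pi^+}\sum u_{\mathcal X}=\omega^+(\mathcal X)$. By (13),
$$\big|N\,\mathbb E^{\pi}\textstyle\sum u_{\mathcal X}-\omega(\mathcal X)\big|\le N\sum\mu|\sigma^+-\sigma|\le5\beta N^2b.$$
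Apply (3) in the next phase with the rewards $\pm\delta\sqrt\eta\,u_{\mathcal X}$, and bound the perturbed optimum from below by the value of $\pi$. This yields
$$\big|\mathbb E^{\pi}\textstyle\sum u_{\mathcal X}-\mathbb E^{\pi^+}\sum u_{\mathcal X}\big|\le\dfrac{5\beta RNb}{\delta\sqrt\eta}+\sqrt\eta\,b^+=\sqrt\eta\,\big(\tfrac14Nb+b^+\big).$$
Combining these bounds,
$$|\omega^+(\mathcal X)-\omega(\mathcal X)|\le\sqrt\eta\,N^2(b+b^+).\tag{15}$$

**Step 3: bad nodes are rare on average.** Consider a window of $n_0$ consecutive phases that do not stop. Let $b_0,\omega_0$ belong to its first phase, and recall that $\sqrt\eta N^2n_0=1/(1000R)$. Taking $\mathcal X$ to be the first layer in (15) shows that $b\in[b_0/2,2b_0]$ throughout the window. Then (15) gives $|\omega(\mathcal X)-\omega_0(\mathcal X)|\le b_0/(250R)$ for every $\mathcal X$.

Each phase multiplies $\sigma(z)$ by at least $1-\beta$, and by a further factor $1+\beta/\eta$ if $z$ is thin. We have $(1-\beta)^{n_0}\ge1/2$ and $\sigma\in[\sigma_-,4]$. So each pair is thin at most $n_1$ times in the window, and each node is bad at most $2n_1$ times. Consequently
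$$\sum_{\rm window}\omega^{\rm bad}\le2n_1Nb_0+\frac{n_0b_0}{250R}\le\frac{n_0b_0}{125R}.$$

Summing (14) shows that $F$ falls by at least $\beta n_0b_0/5$ over the window. By Lemma 4.6, the gap $F-g^*$ therefore contracts by a factor $1-\beta n_0/(10R)$ per window. It starts at no more than $2RN$. It stays nonnegative, so a full window is possible only while it exceeds $\beta n_0\epsilon_0/(20R)$. There are thus $\tilde O(1)$ windows, each of length $\tilde O(1)$. □

### E.4. Proof of Theorem 4.9

**Counting sweeps.** The initial width is $\sqrt n\,\mathbb E\max_iZ_i\le n$. The phase bound in Lemma 4.8 uses only (4) and does not depend on the width. By induction and Lemma 4.7, all widths are therefore at most some $\bar w=\tilde O(n)$ fixed in advance. By Lemma 4.5, each phase takes $\tilde O(\sqrt n)$ probes. Backing up $\mathbf U$, $W$ and $Y$ takes $O(N)$ further sweeps. Algorithm 1 thus uses $\tilde O(\sqrt m)$ sweeps.

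**Bisection.** Accept the target $v_0$ if $\min_i\mathbf y_i\ge-2\epsilon_0$. Truncation changes each coordinate of $\mathbf J$ by at most $\epsilon_0$. So every $v_0\le\mathrm{OPT}$ has $g^*\ge-\epsilon_0$ and is accepted. The policy for an accepted target has $J_r\ge v_0-\epsilon/2$ and $J_{c_i}\le d_i+\epsilon/2$, even if $\mathbf y$ misstates its return by $\epsilon_0$. Bisection on $[0,H]$ finds an accepted $v_0\ge\mathrm{OPT}-\epsilon/2$ in $O(\log(H/\epsilon))$ runs. This proves the theorem for exact sweeps.

**Inexact probes.** The stated bound on $\zeta$ ensures $\zeta\le e^{-2L}$. All submitted tables are bounded by $(DL)^{O(1)}$ before rescaling. Each backup therefore has error $(DL)^{O(1)}e^{-2L}$. Call such errors *tiny*. They are below $e^{-L}$.

The scalar backward pass computes the exact optimum for rewards perturbed by its own errors. By the proof of Lemma 4.3, all logits, values and temperatures have tiny errors. The other passes are linear recursions with stochastic weights, so their errors add over the layers. Hence $\mathbf J$, $\mathbf Q(z,i)$ and $\Sigma(z,i)$ have uniformly tiny errors. The visit probabilities, with negative entries set to zero, have tiny $\ell_1$ error. Since $\tau\ge\kappa\sigma_-$, the form $q$ has tiny error on $\Lambda-\Lambda$.

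Lemma 4.4 thus holds for the computed quantities after enlarging $\nu_0$. The tests in Appendix D have margin $\nu_1$ on both sides, so Lemma 4.5 holds as well.

**Inexact phases.** The conditional law of the level given the node has tiny error on average under $\mu$. The same follows for $\mathbf U$, $\Sigma$ and $\mathbf A$. Clip $\mathbf U$ to $[-1,1]^n$, and raise $\Sigma(x)$ wherever needed to make (9) exact. This increase is tiny, because (9) holds for every law of the level.

The term $\sigma_-$ in $\psi$ covers the error in the computed norm. All pointwise facts used above are then unchanged: admissibility, the bounds on $W,Y,\psi,\sigma$, and the growth of thin pairs.

The objects $M$, $\Pi$ and $g_l$ are built from the same computed $\mu$ and $\mathbf A$. The spectral arguments in E.2 and in Step 1 of E.3 apply directly to these computed values, so no perturbation bound for eigenvectors is needed.

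Every remaining relation involves only scalars and $\mu$-averages of bounded quantities, and acquires only a tiny term. These terms are absorbed by the margins in (5), (10), (12) and (14), each of size at least $(DL)^{-O(1)}$. Finally, the return of the output policy differs from $\mathbf y$ by a tiny amount, which the bisection allows for. □

## F. Detailed Proof for the General Lower Bound

Notation here is local. Let $n=\lfloor m/2\rfloor$ and $M=\lceil100m^2k/\zeta^2\rceil$. Choose a prime $q\in[100Mm^2,200Mm^2]$, and put
$$T=\big\lfloor\big(n/(512\log(40q))\big)^{1/3}\big\rfloor.$$
We may assume $T\ge2$. We show that $T/2-1$ sweeps do not suffice.

**The instance.** Draw public independent uniform vectors $u_i\in\{\pm1\}^n$ for $i\in\mathbb F_q$. An *edge* is an element of $\mathbb F_q^2$. A *menu* is a state $s=(w,w')\in(\mathbb F_q^2)^2$, with entries $s_a=w+aw'$ for $a\in[M]$. The entries of a uniform menu are uniform and pairwise independent edges.

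Actions are pairs $(l,a)\in\{0,\dots,T-1\}\times[M]$. At a menu, action $(l,a)$ selects the edge $s_a=(i,j)$, incurs the $2n$ costs $\frac12\pm\frac14(u_i-u_j)$, and leads to an absorbing state. All other signals are zero.

The kernel hides a path. Set $i_0=0$ and $i_T=1$. Draw $i_1,\dots,i_{T-1}\in\mathbb F_q$ and $a_0,\dots,a_{T-1}\in[M]$ independently and uniformly. At the initial state, action $(l,a_l)$, called *link $l$*, picks a uniform position and leads to a uniform menu having $(i_l,i_{l+1})$ in that position. Every other action leads to a uniform menu.

The thresholds require the mean $y$ of $u_i-u_j$ over the selected edge to equal $y^*=(u_0-u_1)/T$. Choosing a uniform link and then its edge achieves this, so the instance is feasible.

**Each sweep reveals at most two links.** Fix $V\in[-1,1]^{\mathcal S}$, and put $V_a(w)=\mathbb E[V\mid s_a=w]-\mathbb EV$ under a uniform menu. Pairwise independence and Bessel's inequality give $\sum_a\mathbb E_wV_a(w)^2\le1$. Planting an edge $w$ shifts the mean of $V$ by $\frac1M\sum_aV_a(w)$. For uniform $w$, this shift has second moment at most $1/M$.

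Consider the scripted run that answers sweep $t$ as if only the links $l<t$ and $l\ge T-t$ were planted. For each other link, the edge and $a_l$ are uniform and independent of that sweep's queries. By Markov's inequality, some backup errs by more than $\zeta$ with probability at most $Tk/(M\zeta^2)$. The next-state distribution errs by more than $\zeta$ with probability at most $2/(M\zeta)$.

So all scripted answers are $\zeta$-accurate with probability at least $0.97$. The actual oracle gives the scripted answer when it is accurate, and the true answer otherwise.

**The middle link is needed.** Let $l^*=\lfloor T/2\rfloor$ and $I=\{i_0,\dots,i_{l^*}\}$. Put $\lambda=\sum_{i\in I}u_i$ and $\phi(i)=\langle\lambda,u_i\rangle/n$. The following three events fail with total probability at most $0.16$:

- The scripted output plays link $l^*$ with probability at most $10/M$. This follows from Markov's inequality, since the output is independent of $a_{l^*}$.
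- The indices $i_0,\dots,i_T$ are distinct.
- For all $i$, $|\phi(i)-\mathbf 1\{i\in I\}|\le1/(16T)$. This follows from Hoeffding's inequality and the choice of $T$.

On these events, the selected edge leaves $I$ only if link $l^*$ is played or an unplanted menu entry starts in $I$. This has probability at most $10/M+MT/q\le1/(4T)$. Hence
$$\frac{\langle\lambda,y\rangle}n\le\frac1{4T}+\frac1{8T},\qquad\frac{\langle\lambda,y^*\rangle}n\ge\frac7{8T}.$$
Also $\|\lambda\|_1/n\le\big(\sum_{i\in I}\phi(i)\big)^{1/2}\le\sqrt{2T}$. It follows that $\|y-y^*\|_\infty\ge1/(3T^{3/2})$.

Some constraint is then violated by at least $1/(24T^{3/2})$, which exceeds $m^{-1/2}$ because $m\ge1024T^3$. The learner succeeds with probability at most $0.19$ on the random instance, and hence on some fixed instance. □
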